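# Reasoning about Expectation with Auxiliary Propositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Pucella studied a propositional logic of expectation for (a) probability measures, (b) sets of probability measures, (c) belief functions, and (d) possibility measures. They compared it with the logic of likelihood, axiomatized it, and proved it NP-complete. We strengthen all three results, for integer coefficients, by adding quantifiers that introduce new propositions. In all four cases, a property is expressible using expectation exactly when both it and its negation are expressible using likelihood and existentially quantified propositions. The translation into likelihood takes polynomial time in cases (a)–(c), and is necessarily exponential in case (d). We axiomatize the whole quantified logic in cases (a), (c), and (d). In case (b), we axiomatize the valid $\forall\exists$ formulas and show that the valid $\exists\forall$ formulas have no effective axiomatization. Finally, we determine the complexity of satisfiability for every fixed number of quantifier blocks, apart from case (b) with three or more blocks, which we show to be undecidable.

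## 1 INTRODUCTION

An agent facing uncertainty can be asked how likely an event is, or how much a gamble is worth. Fagin, Halpern, and Megiddo [1990] (FHM below) introduced a logic $\mathcal L^{QU}$ for questions of the first kind. Halpern and Pucella [2002a; 2007] introduced a logic $\mathcal L^E$ for questions of the second kind, and interpreted it using four representations of uncertainty. They showed that $\mathcal L^E$ is more expressive than $\mathcal L^{QU}$ for sets of probability measures, and equally expressive for the other three. They also gave complete axiomatizations and proved that satisfiability is NP-complete.

Both logics describe an agent's uncertainty about a given collection of propositions. But we often learn something about that uncertainty by enlarging the collection, say with the outcome of a coin toss. We write $\exists p\,f$ to say that the agent's uncertainty can be extended to a new proposition $p$ so that $f$ holds. This quantifier lets us sharpen each of the three results.

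First, we identify exactly what expectation adds to likelihood. A property is expressible in $\mathcal L^E$ iff both it and its negation have the form $\exists\bar q\,g$, with $g\in\mathcal L^{QU}$. Moreover, $\mathcal L^E$ is the least extension of $\mathcal L^{QU}$ with Craig interpolation. We also settle whether the translation into likelihood can be polynomial. Without auxiliary propositions it cannot, for belief functions or possibility measures. With them it can, except for possibility measures.

Second, we extend the axiomatizations. For probability, belief, and possibility, we cover all quantified formulas. For sets of probability measures, we cover the $\forall\exists$ formulas, and show that no effective system covers the $\exists\forall$ formulas.

Third, we place NP-completeness at the bottom of a hierarchy. Above that level the representations behave differently. With three quantifier blocks, satisfiability is complete for the second level of the exponential hierarchy for probability, for the third level for possibility, and for nondeterministic doubly exponential time for belief. For sets of probability measures it is undecidable.

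The closest earlier work is that of Halpern and Pucella, whose completeness theorems we use. For a single probability measure, our quantifier is the existential quantifier of probabilistic team semantics [Hannula et al. 2019]. Our basic lower bound adapts the coding of sets by teams [Hannula et al. 2018]. Ding, Holliday, and Icard [2021] study an operator for becoming aware of a proposition, in a comparative logic of sets of measures. Speranski [2013] studies probability logic with quantifiers over a fixed space. Characterizing a logic by complementary existential definitions is the idea of $\Delta$-closure [Makowsky, Shelah, and Stavi 1976]. To our knowledge, the characterization of $\mathcal L^E$ is new, as are the results on quantifiers for the three nonadditive representations.

Section 2 describes how expectation behaves when propositions are added, and Section 3 defines the logic. Sections 4, 5, and 6 treat expressive power, axiomatization, and complexity. The proofs are in the appendix.

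## 2 EXPECTATION FUNCTIONS

### 2.1 THE FOUR REPRESENTATIONS

For a finite set $\Phi$ of primitive propositions, let $W_\Phi$ be the set of truth assignments to $\Phi$. A *gamble* is a function $X:W_\Phi\to\mathbb R$. We write $\mu[X]$ for $\sum_w\mu(w)X(w)$. There are four kinds of *model over* $\Phi$, each with its expectation function $E$.

- *prob*: a probability measure $\mu$, with $E(X)=\mu[X]$.
- *lp*: a nonempty set $\mathcal P$ of probability measures, with $E(X)=\inf_{\mu\in\mathcal P}\mu[X]$. We write $\overline{\mathcal P}$ for its topological closure.
- *bel*: a mass function $m$, that is, a probability distribution on the nonempty subsets of $W_\Phi$, with $E(X)=\sum_S m(S)\min_S X$. Sets of positive mass are *focal*.
- *poss*: a function $\pi:W_\Phi\to[0,1]$ with maximum 1, with $E(X)=\int_0^1\max\{X(w):\pi(w)\ge r\}\,dr$.

The *likelihood* $\ell(U)$ of an event $U$ is the expectation of its indicator. It is the probability, lower probability, belief, or possibility of $U$, respectively. For *prob*, *bel*, and *poss*, if $X$ has values $x_1<\dots<x_n$, then Choquet's formula holds:

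$$E(X)=x_1+\sum_{i<n}(x_{i+1}-x_i)\,\ell(X>x_i).\tag{1}$$

These are the expectation functions of Halpern and Pucella. They allow arbitrary sets of worlds, but a formula over $\Phi$ depends only on the induced model over $\Phi$.

### 2.2 REFINEMENTS

Let $\Phi\subseteq\Psi$. A model over $\Psi$ has a *restriction* to $\Phi$. For *prob* we take the marginal, and for *lp* the set of marginals. For *bel* we move the mass of each set to its projection. For *poss* we maximize over the extensions of each assignment. Restriction preserves the expectation of gambles over $\Phi$. A model is a *refinement* of each of its restrictions.

**Lemma 2.1:** *Models over $\Psi_1$ and $\Psi_2$ with the same restriction to $\Psi_1\cap\Psi_2$ have a common refinement over $\Psi_1\cup\Psi_2$.*

Which expectations can a refinement have? Fix a list $\gamma=(\gamma_1,\dots,\gamma_d)$ of integer-valued gambles over $\Psi$, bounded in absolute value by an integer $B\ge1$. Let $\Lambda$ consist of the vectors in $\mathbb Z^d$ with entries at most $(2Bd)^d$ in absolute value, and let $\Lambda^+$ consist of the nonnegative ones. For $\lambda\in\Lambda^+$, define a gamble over $\Phi$ by

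$$\delta_\lambda(w)=\max\{\lambda\cdot\gamma(w'):w'\in W_\Psi\text{ extends }w\}.$$

**Proposition 2.2:** *An lp model $\mathcal P$ over $\Phi$ has a refinement over $\Psi$ with $E(\gamma)=v$ iff*

*(a) $E_{\mathcal P}(\delta_\lambda)\ge\lambda\cdot v$ for all $\lambda\in\Lambda^+$, and*

*(b) there are probability measures $\nu^1,\dots,\nu^d$ on $W_\Psi$, with marginals in $\overline{\mathcal P}$, such that $\nu^i[\gamma_j]\ge v_j=\nu^j[\gamma_j]$ for all $i,j$.*

Condition (a) involves finitely many expectations, and (b) is preserved when $\overline{\mathcal P}$ grows. This gives the following.

**Corollary 2.3:** *Suppose that $\overline{\mathcal P}\subseteq\overline{\mathcal Q}$ and $E_{\mathcal P}(\delta_\lambda)=E_{\mathcal Q}(\delta_\lambda)$ for all $\lambda\in\Lambda^+$. Then every value of $E(\gamma)$ attained by a refinement of $\mathcal P$ is attained by a refinement of $\mathcal Q$.*

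For belief functions, let $h_\lambda(S)$ be the maximum of $\lambda\cdot(\min_T\gamma_1,\dots,\min_T\gamma_d)$ over the sets $T\subseteq W_\Psi$ with projection $S$. Put $\tau_\lambda(m)=\sum_S m(S)h_\lambda(S)$.

**Proposition 2.4:** *A mass function $m$ over $\Phi$ has a refinement over $\Psi$ with $E(\gamma)=v$ iff $\lambda\cdot v\le\tau_\lambda(m)$ for all $\lambda\in\Lambda$.*

## 3 A LOGIC WITH AUXILIARY PROPOSITIONS

A *propositional gamble* is an expression $b_1\varphi_1+\dots+b_n\varphi_n$, where the $\varphi_i$ are propositional formulas, read as indicators. The formulas of $\mathcal L^E$ are the Boolean combinations of inequalities $a_1e(\gamma_1)+\dots+a_de(\gamma_d)\ge b$, where the $\gamma_j$ are propositional gambles and $e$ denotes expectation. All coefficients are integers, as in [Halpern and Pucella 2007], and are written in binary.

A *likelihood formula* is one in which every gamble is a single propositional formula. We then write $\ell$ for $e$. The quantifier-free likelihood formulas make up $\mathcal L^{QU}$.

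A *term* is a rational affine combination of expressions $e(\gamma)$. Inequalities between terms are abbreviations, obtained by clearing denominators. We write $\varphi_U$ and $\varphi_w$ for formulas defining an event $U$ and an assignment $w$.

Let $\mathcal L^{E\exists}$ be the closure of $\mathcal L^E$ under Boolean connectives and quantifiers $\exists p$, with $\forall p$ abbreviating $\neg\exists p\neg$. For a model $M$ over a set $\Phi$ containing the free propositions, define

> $M\models\exists p\,f$ iff the restriction of $M$ to $\Phi\setminus\{p\}$ has a refinement over $\Phi\cup\{p\}$ that satisfies $f$.

A $\Sigma_k$ formula consists of $k$ alternating, possibly empty, blocks of quantifiers, starting with $\exists$, followed by a formula of $\mathcal L^E$. The $\Pi_k$ formulas are defined dually. Both may have free propositions.

**Lemma 3.1:** *The truth of a formula depends only on the restriction of the model to its free propositions.*

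In the *lp* case, quantifiers give access to individual measures. Let $u=(u_w)_{w\in W_\Phi}$ be a family of terms, and let $\mathit{Dist}(u)$ say that they are nonnegative and sum to 1. With $s$ fresh, put

$$\mathit{In}(u)\;=\;\mathit{Dist}(u)\wedge\exists s\Big(e(s)=0\wedge\bigwedge_w e(\varphi_w+s)\ge u_w\Big).$$

**Lemma 3.2:** *An lp model satisfies $\mathit{In}(u)$ iff the value of $u$ lies in the closure of its restriction to $\Phi$.*

## 4 EXPRESSIVE POWER

For *lp*, there is no translation of $\mathcal L^E$ into $\mathcal L^{QU}$. For *bel* and *poss*, formula (1) gives one, but it may be exponentially long [Halpern and Pucella 2002a, Section 4].

Auxiliary propositions change this. For *lp*, a gamble can be replaced by a lottery, as in Smith's [1961] use of probability as a currency. The point is that the lottery can be specified by polynomially many likelihood constraints. For *bel*, we can record the minimum of the gamble on each focal set, in the spirit of the representation of belief functions by inner measures [Fagin and Halpern 1991]. For *poss*, nothing of the kind works.

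Let $X_n=\sum_{i<n}2^ip_i$, and let $f_n$ be the formula $2e(X_n)\ge 2^n-1$, which has size $O(n^2)$.

**Theorem 4.1:**

*(a) For prob, lp, and bel, given $f\in\mathcal L^E$, we can compute in polynomial time fresh propositions $\bar q$ and formulas $g,h\in\mathcal L^{QU}$ such that $\exists\bar q\,h$ and $h\Rightarrow(f\Leftrightarrow g)$ are valid. In particular, $f$ is equivalent to $\exists\bar q\,(h\wedge g)$.*

*(b) For bel, every formula of $\mathcal L^{QU}$ equivalent to $f_n$ has at least $2^n-1$ distinct expressions $\ell(\varphi)$. For poss, the same holds even of every equivalent $\Sigma_1$ likelihood formula.*

Part (a) reduces satisfiability for $\mathcal L^E$ in these three cases directly to the likelihood logics of FHM and [Halpern and Pucella 2002b].

For *lp*, the $\Sigma_1$ formulas are strictly more expressive than $\mathcal L^E$. Over $\{p\}$, the set of the two point masses and the set of all measures give the same expectations, but $\mathit{In}(1/2,1/2)$ distinguishes them. Requiring an existential definition of the negation as well removes precisely this excess.

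**Theorem 4.2:**

*(a) For prob, bel, and poss, every formula of $\mathcal L^{E\exists}$ is equivalent to a formula of $\mathcal L^{QU}$ over its free propositions.*

*(b) For each of the four representations, a class of models over $\Phi$ is definable in $\mathcal L^E$ iff both it and its complement are definable by $\Sigma_1$ likelihood formulas.*

Part (a) is an application of linear quantifier elimination. The substance of the theorem is the *lp* case of (b), which remains true if only closed convex sets of measures are admitted.

By a *language* we mean any collection of formulas, each with a finite vocabulary and a class of models over that vocabulary. It has *Craig interpolation* if, whenever $f$ entails $g$, some formula of the language over their common vocabulary is entailed by $f$ and entails $g$.

**Corollary 4.3:** *For each of the four representations, $\mathcal L^E$ has Craig interpolation. Every language that contains $\mathcal L^{QU}$ and has Craig interpolation is at least as expressive as $\mathcal L^E$.*

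## 5 AXIOMATIZING QUANTIFIED EXPECTATION

For each representation $\kappa$, let $\mathbf{AX}^\kappa$ be the system of [Halpern and Pucella 2007], which is sound and complete for $\mathcal L^E$. We extend its propositional tautologies and modus ponens to $\mathcal L^{E\exists}$, and add the usual principles for quantifiers.

**Q1.** $f\Rightarrow\exists p\,f$.

**Q2.** From $f\Rightarrow g$ infer $(\exists p\,f)\Rightarrow g$, if $p$ is not free in $g$.

We also need to say that refinements exist. Let $p\notin\Phi$, and let $t=(t_U)$ be a family of terms over $\Phi$, indexed by the events $U\subseteq W_{\Phi\cup\{p\}}$. Let $\mathit{Ref}^\kappa(t)$ be the quantifier-free formula saying that $U\mapsto t_U$ is a probability measure, belief function, or possibility measure, according to $\kappa$, and that $t_U=\ell(\varphi_V)$ whenever $U$ is the preimage of $V\subseteq W_\Phi$.

**Q3.** $\mathit{Ref}^\kappa(t)\Rightarrow\exists p\bigwedge_U\ell(\varphi_U)=t_U$.

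**Theorem 5.1:** *For $\kappa\in\{prob,bel,poss\}$, the system $\mathbf{AX}^\kappa+\{\mathbf{Q1},\mathbf{Q2},\mathbf{Q3}\}$ is sound and complete for $\mathcal L^{E\exists}$.*

A set of probability measures cannot be described by finitely many terms, so *lp* requires other axioms. The first says that lower expectations are attained in the closure. Let $\gamma$ be a gamble over $\Phi$, and let $u_w=\ell(c_w)$ for distinct fresh propositions $c_w$. Write $u[\gamma]$ for the term $\sum_w\gamma(w)u_w$.

**Q4.** $\exists\bar c\,\big(\mathit{In}(u)\wedge u[\gamma]=e(\gamma)\big)$.

The second expresses Proposition 2.2. Let $\gamma_1,\dots,\gamma_d$ be gambles over $\Psi=\Phi\cup\bar q$, where $\bar q$ is disjoint from $\Phi$. For $j\le d$, let $u^j$ and $t^j$ be families of terms not mentioning $\bar q$, indexed by $W_\Phi$ and $W_\Psi$ respectively. Put $v_j=t^j[\gamma_j]$. Let $\mathit{Lift}$ be the quantifier-free formula saying that

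- each $t^j$ is a probability measure with marginal $u^j$,
- $t^i[\gamma_j]\ge v_j$ for all $i,j$, and
- $e(\delta_\lambda)\ge\lambda\cdot v$ for all $\lambda\in\Lambda^+$.

**Q5.** $\big(\mathit{Lift}\wedge\bigwedge_j\mathit{In}(u^j)\big)\Rightarrow\exists\bar q\bigwedge_j e(\gamma_j)=v_j$.

**Theorem 5.2:** *For lp, the system $\mathbf{AX}^{lp}+\{\mathbf{Q1},\mathbf{Q2},\mathbf{Q4},\mathbf{Q5}\}$ is sound for $\mathcal L^{E\exists}$ and proves every valid $\Pi_2$ formula.*

No larger prefix class can be effectively axiomatized.

**Theorem 5.3:** *For lp, the halting problem reduces to satisfiability of $\Pi_2$ likelihood formulas. Hence the valid $\Sigma_2$ likelihood formulas are not recursively enumerable.*

## 6 DECISION PROCEDURES

Let $\Sigma_k^{\mathrm{EXP}}$ be the class of languages accepted in time $2^{n^{O(1)}}$ by alternating machines with at most $k$ phases, the first existential. Thus $\Sigma_1^{\mathrm{EXP}}=\mathrm{NEXP}$. Define $\Sigma_k^{\mathrm{2EXP}}$ in the same way, with time $2^{2^{n^{O(1)}}}$.

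A $\Sigma_1$ formula is satisfiable iff its quantifier-free part is. So the first column below is Halpern and Pucella's NP-completeness theorem.

**Theorem 6.1:** *For fixed $k$, satisfiability of $\Sigma_k$ formulas is complete, under polynomial-time reductions, for the class shown, or is undecidable where so marked.*

| | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| *prob* | NP | NEXP | $\Sigma_{k-1}^{\mathrm{EXP}}$ |
| *poss* | NP | $\Sigma_2^{\mathrm{EXP}}$ | $\Sigma_k^{\mathrm{EXP}}$ |
| *bel* | NP | NEXP | $\Sigma_{k-2}^{\mathrm{2EXP}}$ |
| *lp* | NP | NEXP | undecidable |

*For likelihood formulas the table is the same, except that the row for poss becomes the row for prob.*

Thus, for possibility measures and $k\ge2$, expectation lies one level of the exponential hierarchy above likelihood, although the two have the same expressive power.

## APPENDIX: PROOFS

### A.1 LINEAR ARITHMETIC

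A set is *semilinear* if it is a finite Boolean combination of rational linear inequalities. For $T\ge2$, it is *$T$-simple* if it lies in a space of dimension at most $T$ and the inequalities can be given integer coefficients of at most $T$ bits. The number of inequalities is not restricted. We use three standard facts (see [Schrijver 1986; Sontag 1985]).

**L1.** Projections of $T$-simple sets are $T^{O(1)}$-simple. A nonempty $T$-simple set contains a rational point of bit length $T^{O(1)}$. Systems of strict and weak linear inequalities can be solved in polynomial time.

**L2.** The projection of a semilinear set $S$ to some of its coordinates splits into finitely many semilinear pieces, each carrying a rational affine function whose graph lies in $S$. (Choose the remaining coordinates one at a time, taking a bound, the midpoint of two bounds, a bound $\pm1$, or 0.)

**L3** [Hoffman 1952]. For each matrix $A$ there is a constant $c$ such that, whenever $Ax\le b$ is solvable, every $x$ is within distance $c\,\|(Ax-b)^+\|$ of a solution.

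As Sontag observed, L1 implies that a fixed number of blocks of real quantifiers over a $T$-simple set can be restricted to rationals of length $T^{O(1)}$, with an exponent that depends on the block.

For $f\in\mathcal L^E$ with gambles $\gamma_1,\dots,\gamma_d$, we write $F\subseteq\mathbb R^d$ for the semilinear set of values of $E(\gamma)$ that make $f$ true.

### A.2 PROOFS FOR SECTIONS 2 AND 3

**Proof of Lemma 2.1.** For *prob*, make the two models conditionally independent given the common propositions. For *lp*, take all measures whose two marginals belong to the given sets. By the *prob* case, each member of either set occurs as a marginal.

For *bel*, use the same conditional product to couple the focal sets $S_1,S_2$ so that they have the same projection. Give the mass of the pair to the set of assignments that restrict into both $S_1$ and $S_2$. This set projects onto each. For *poss*, take the minimum of the two functions. ∎

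The two propositions rest on one observation. Let $C_1,\dots,C_r\subseteq\mathbb Z^d$ be nonempty, with entries bounded in absolute value by $B$, and let $a_i\ge0$. The polytope $V=\sum_i a_i\operatorname{conv}C_i$ has support function $H(\lambda)=\sum_i a_i\max_{z\in C_i}\lambda\cdot z$.

**Lemma A.1:** *$v\in V$ iff $\lambda\cdot v\le H(\lambda)$ for all $\lambda\in\Lambda$. Some member of $V$ is coordinatewise at least $v$ iff this inequality holds for all $\lambda\in\Lambda^+$.*

**Proof.** By separation, both statements hold if $\Lambda$ and $\Lambda^+$ are replaced by $\mathbb R^d$ and $\mathbb R^d_{\ge0}$.

Cut $\mathbb R^d$ by all hyperplanes through 0 whose normals are nonzero integer vectors with entries bounded by $2B$. These include the coordinate hyperplanes, so the resulting closed cones are pointed and the nonnegative orthant is a union of them. On each cone $H$ is linear. By Cramer's rule, each extreme ray contains a nonzero integer vector with entries bounded by $(d-1)!\,(2B)^{d-1}\le(2Bd)^d$. It suffices to test these vectors. ∎

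**Proof of Proposition 2.2.** Suppose $\mathcal P'$ is a refinement with $E(\gamma)=v$. Each $\mu\in\mathcal P$ is the marginal of some $\nu\in\mathcal P'$, and $\mu[\delta_\lambda]\ge\nu[\lambda\cdot\gamma]\ge\lambda\cdot v$. This gives (a). For (b), let $\nu^j$ minimize the expectation of $\gamma_j$ on the compact set $\overline{\mathcal P'}$.

Conversely, assume (a) and (b). Let $\mathcal P'$ consist of all $\nu$ with marginal in $\mathcal P$ and $\nu[\gamma]\ge v$. The vectors $\nu[\gamma]$ obtainable with marginal $\mu$ form the polytope $\sum_w\mu(w)\operatorname{conv}\{\gamma(w'):w'\text{ extends }w\}$. Its support function at $\lambda\in\Lambda^+$ is $\mu[\delta_\lambda]$. By (a) and Lemma A.1, every $\mu\in\mathcal P$ is the marginal of a member of $\mathcal P'$. So $\mathcal P'$ refines $\mathcal P$.

Now choose $\mu_n\in\mathcal P$ converging to the marginal of $\nu^j$. The linear systems "$\nu\ge0$, $\nu$ has marginal $\mu_n$, and $\nu[\gamma]\ge v$" are solvable and have the same matrix. The amount by which $\nu^j$ violates them tends to 0. By L3, $\nu^j\in\overline{\mathcal P'}$. Hence $E_{\mathcal P'}(\gamma_j)=v_j$. ∎

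**Proof of Proposition 2.4.** A refinement distributes each $m(S)$ arbitrarily among the sets $T$ projecting onto $S$. So the attainable vectors form the polytope $\sum_S m(S)\operatorname{conv}C_S$, where $C_S$ consists of the vectors $(\min_T\gamma_j)_{j\le d}$ for these $T$. Apply Lemma A.1. ∎

**Proof of Lemma 3.1.** Use induction on the formula. For $\exists p\,f$, a witnessing refinement can be restricted to the relevant propositions. Conversely, a witness over those propositions can be combined with the rest of the model by Lemma 2.1. ∎

**Proof of Lemma 3.2.** Suppose $\mathit{In}(u)$ holds. Choose measures $\mu_n$ in a witnessing refinement with $\mu_n(s)\to0$. Then $\mu_n(\varphi_w)\ge u_w-\mu_n(s)$ for every $w$. Since both $\mu_n(\varphi_w)$ and $u_w$ sum to 1, we get $\mu_n(\varphi_w)\to u_w$.

Conversely, if $u$ lies in the closure, refine each measure $\mu$ by an independent event $s$ of probability $\max_w|u_w-\mu(\varphi_w)|$. ∎

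### A.3 PROOFS FOR SECTION 4

**Proof of Theorem 4.1(a).** For *prob*, use linearity. For the other two cases, treat each gamble $\gamma=\sum_i b_i\varphi_i$ separately. If $b<0$, then $b\varphi=|b|\neg\varphi-|b|$, and constants can be moved outside $E$. So we may assume that all $b_i\ge0$.

For *lp*, let $\mathit{Fair}(\varphi)$ be $\ell(\varphi)\ge\frac12\wedge\ell(\neg\varphi)\ge\frac12$. It says that every measure in the model gives $\varphi$ probability $\frac12$. Given $\varphi$ and $\psi$, take fresh $c,r$ and consider the constraint

$$\mathit{Fair}(c)\wedge\mathit{Fair}(c\Leftrightarrow\varphi)\wedge\mathit{Fair}(c\Leftrightarrow\psi)\wedge\ell\big(r\Leftrightarrow((c\wedge\varphi)\vee(\neg c\wedge\psi))\big)=1.$$

Every model has a refinement satisfying it: add an independent fair coin $c$ to each measure, and define $r$ accordingly. Conversely, since

$$\mu(c\Leftrightarrow\varphi)=1-\mu(c)-\mu(\varphi)+2\mu(c\wedge\varphi),$$

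the constraint forces $\mu(c\wedge\varphi)=\mu(\varphi)/2$, and likewise $\mu(\neg c\wedge\psi)=\mu(\psi)/2$. Thus $\mu(r)=(\mu(\varphi)+\mu(\psi))/2$ for every measure $\mu$ in the model. Call $r$ an *average* of $\varphi$ and $\psi$.

Choose $a$ with all $b_i<2^a$. Starting from *false*, read the $a$ bits of $b_i$, least significant first. At each step, average with $\varphi_i$ if the bit is 1, and with *false* otherwise. The result has probability $b_i\mu(\varphi_i)/2^a$.

Average these results along a complete binary tree of logarithmic depth $a'$, padded with *false*. The root $r$ satisfies $\mu[\gamma]=2^{a+a'}\mu(r)$ for every $\mu$. Let $h$ be the conjunction of all the constraints, and obtain $g$ by replacing $e(\gamma)$ with $2^{a+a'}\ell(r)$.

For *bel*, choose $a$ with $\sum_i b_i<2^a$, take fresh $y_0,\dots,y_{a-1}$, and put $Y=\sum_i2^iy_i$. Build a polynomial-size Boolean circuit with outputs $\mathit{ge}$ and $\mathit{gt}$, testing $\gamma\ge Y$ and $\gamma>Y$. Name its gates by fresh propositions, and let $\chi$ be the conjunction of the gate equations. Use the constraint

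$$\bigwedge_i\big(\ell(y_i)+\ell(\neg y_i)=1\big)\wedge\ell(\chi\wedge\mathit{ge})=1\wedge\ell(\mathit{gt})=0.$$

It says that on each focal set the gates are correct, $Y$ is constant, $\gamma\ge Y$ everywhere, and $\gamma=Y$ somewhere. Every model can be refined to satisfy it, by labeling each focal set with the minimum of $\gamma$. It implies $e(\gamma)=\sum_i2^i\ell(y_i)$, which gives $g$. ∎

**Proof of Theorem 4.1(b).** Put $N=2^n$ and identify assignments with the values $0,\dots,N-1$ of $X_n$. Any other free propositions may be fixed to be false. By (1), $E(X_n)=\sum_{j=1}^{N-1}\ell(X_n\ge j)$.

For *bel*, the strictly positive mass functions form a convex set on which $E(X_n)$ comes arbitrarily close to 0 and to $N-1$. So one of them has $E(X_n)=(N-1)/2$. By Möbius inversion, the beliefs of the nonempty proper events are affine coordinates for mass functions. We can therefore slightly lower any one of these beliefs while keeping the others fixed. Doing so for $X_n\ge j$ falsifies $f_n$. An equivalent formula must thus mention each of these $N-1$ events.

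For *poss*, let $\pi(j)=1-j/N$, so that $E(X_n)=(N-1)/2$. Suppose $\exists\bar q\,g$ is equivalent to $f_n$, and let $\pi'$ be a refinement of $\pi$ satisfying $g$. If $g$ has fewer than $N-1$ expressions $\ell(\varphi)$, then some $r=1-j/N$, with $1\le j<N$, is not the value of any of them.

Replace every value $r$ of $\pi'$ by $r-\varepsilon>0$, with $\varepsilon$ small enough to preserve the order of the values. Then $g$ remains true, but $E(X_n)$ drops by $\varepsilon$. This is a contradiction. ∎

**Proof of Theorem 4.2(a).** A model is determined by its vector of likelihoods, and these vectors form a semilinear set. Restriction deletes coordinates. By (1), the expectation of a propositional gamble is an integer affine function of the vector. By induction and L1, every formula defines a semilinear set of vectors, and every such set is definable in $\mathcal L^{QU}$. ∎

**Lemma A.2:** *If two $\Sigma_1$ formulas with free propositions in $\Phi$ have no common model, then some $\theta\in\mathcal L^E$ over $\Phi$ is true in all models of the first and in no model of the second.*

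**Proof.** By Theorem 4.2(a), only *lp* remains. Let the formulas be $\exists\bar p\,f$ and $\exists\bar q\,g$. Let $\delta$ list the gambles $\delta_\lambda$ of Section 2.2 for both $f$ and $g$. Put

$$D=\{E_{\mathcal P}(\delta):\mathcal P\models\exists\bar p\,f\}.$$

This set is semilinear. Indeed, for any finite list $\eta$ of propositional gambles, a vector $v$ equals $E(\eta)$ in some model iff there are measures $\nu^i$ with $\nu^i[\eta_j]\ge v_j=\nu^j[\eta_j]$ for all $i,j$. Apply this to $\delta$ together with the gambles of $f$, impose $f$, and project.

Let $\theta$ say that $e(\delta)\in D$. It holds in every model of $\exists\bar p\,f$. Suppose it also holds in a model $\mathcal Q$ of $\exists\bar q\,g$. Then some model $\mathcal P$ of $\exists\bar p\,f$ agrees with $\mathcal Q$ on $\delta$. The closed convex hull of $\mathcal P\cup\mathcal Q$ contains both and agrees with both on $\delta$. By Corollary 2.3 it satisfies both formulas, a contradiction. ∎

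**Proof of Theorem 4.2(b).** If $f\in\mathcal L^E$, apply Theorem 4.1(a), or (1) for *poss*, to $f$ and to $\neg f$. For the converse, apply Lemma A.2 to the two definitions.

The proof also covers closed convex sets. Taking the closed convex hull of a refinement of such a set gives a refinement with the same expectations, so $\Sigma_1$ formulas keep their meaning. The common model constructed in Lemma A.2 is closed and convex. ∎

**Proof of Corollary 4.3.** Suppose $f$ entails $g$. Let $\bar p$ be the propositions occurring only in $f$, and $\bar q$ those occurring only in $g$. By Lemma 2.1, $\exists\bar p\,f$ and $\exists\bar q\,\neg g$ have no common model. Lemma A.2 supplies an interpolant.

For minimality, only *lp* needs an argument. Given $f$, take $g,h$ from Theorem 4.1(a), and copies $g',h'$ with different auxiliary propositions. Then $h\wedge g$ entails $h'\Rightarrow g'$. Since every model has refinements satisfying $h$ and $h'$, any interpolant is equivalent to $f$. ∎

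### A.4 PROOFS FOR SECTION 5

We use freely that valid quantifier-free formulas are provable. Q1 and Q2 are sound by Lemma 3.1. They yield replacement of provable equivalents and $\forall$-generalization. They also yield the following rule, for $\theta$ not mentioning $\bar q$:

$$\text{from }(\theta\wedge D)\Rightarrow f\quad\text{infer}\quad(\theta\wedge\exists\bar q\,D)\Rightarrow\exists\bar q\,f.\tag{2}$$

To obtain it, derive $D\Rightarrow(\theta\Rightarrow\exists\bar q\,f)$ by Q1, and apply Q2.

**Proof of Theorem 5.1.** Q3 is sound because $\mathit{Ref}^\kappa(t)$ says that $t$ describes a refinement.

Let $f$ be quantifier-free over $\Phi\cup\{p\}$, and let $\theta$ be a quantifier-free equivalent of $\exists p\,f$ over $\Phi$. Since $f\Rightarrow\theta$ is valid, Q2 proves $(\exists p\,f)\Rightarrow\theta$.

Apply L2 to the relation between the likelihood vector of a model and that of a refinement satisfying $f$. We obtain finitely many quantifier-free $\theta_i$ and families of terms $t^i$, all over $\Phi$, such that

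$$\theta\Rightarrow\bigvee_i\theta_i,\qquad\theta_i\Rightarrow\mathit{Ref}^\kappa(t^i),\qquad\Big(\theta_i\wedge\bigwedge_U\ell(\varphi_U)=t^i_U\Big)\Rightarrow f$$

are valid, and hence provable. Now Q3 and (2) prove $\theta\Rightarrow\exists p\,f$. By induction, every formula is provably equivalent to a quantifier-free one. Completeness follows from that of $\mathbf{AX}^\kappa$. ∎

**Proof of Theorem 5.2.** For Q4, choose a minimizer $x$ of the expectation of $\gamma$ in the closure of the restriction to $\Phi$. Give $c_w$ probability $x(w)$ under every measure, and use Lemma 3.2. Q5 is sound by Proposition 2.2 and Lemmas 2.1 and 3.2.

By generalization, it suffices to prove each valid formula $\exists\bar q\,f$ with $f\in\mathcal L^E$. Let $\Phi$ be its set of free propositions. For each $\lambda\in\Lambda^+$, take an instance $\exists\bar c^\lambda H_\lambda$ of Q4 for $\delta_\lambda$, with terms $u^\lambda$. Choose the tuples $\bar c^\lambda$ fresh and pairwise disjoint.

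Consider any list $x=(x^\lambda)_{\lambda\in\Lambda^+}$ of probability measures on $W_\Phi$. The finite set of its entries satisfies $\exists\bar q\,f$. By Proposition 2.2, there are indices $\lambda_1,\dots,\lambda_d$ and measures $\nu^j$ with marginals $x^{\lambda_j}$ such that, writing $v_j=\nu^j[\gamma_j]$,

$$v\in F,\qquad\nu^i[\gamma_j]\ge v_j\ \text{ for all }i,j,\qquad x^\lambda[\delta_\lambda]\ge\lambda\cdot v\ \text{ for all }\lambda\in\Lambda^+.$$

These conditions are semilinear. By L2, the set of lists splits into finitely many semilinear pieces, on each of which the indices can be taken constant and the $\nu^j$ affine in $x$.

Fix a piece and substitute $u^\lambda$ for $x^\lambda$. Membership in the piece becomes a quantifier-free formula $\theta$, and each $\nu^j$ becomes a family of terms $t^j$. Form $\mathit{Lift}$ from these $t^j$ and the $u^{\lambda_j}$. The quantifier-free formulas

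$$\Big(\theta\wedge\bigwedge_\lambda u^\lambda[\delta_\lambda]=e(\delta_\lambda)\Big)\Rightarrow\mathit{Lift},\qquad\Big(\theta\wedge\bigwedge_j e(\gamma_j)=t^j[\gamma_j]\Big)\Rightarrow f$$

are valid. So Q5 and (2) prove $(\theta\wedge\bigwedge_\lambda H_\lambda)\Rightarrow\exists\bar q\,f$.

The conjuncts $\mathit{Dist}(u^\lambda)$ provably imply the disjunction of the formulas $\theta$. Hence $(\bigwedge_\lambda H_\lambda)\Rightarrow\exists\bar q\,f$ is provable. Discharge the $H_\lambda$ one at a time, using Q2 and Q4. ∎

**Proof of Theorem 5.3.** Take a two-counter machine with instructions $1,\dots,L$, started with empty counters. Its halting problem is undecidable [Minsky 1967]. A measure $\mu$ over $\{p_1,\dots,p_4\}$ encodes the configuration $(i,n_1,n_2)$ if

$$\mu(p_1)=i/L,\qquad\mu(p_2)=2^{-n_1},\qquad\mu(p_3)=2^{-n_2}.$$

Call $\mu(p_4)$ its *clock*.

Incrementing a counter halves a coordinate, decrementing doubles it, and a zero test compares it with 1. So there is a semilinear condition $\mathit{Step}(u,u')$ saying that $u'$ results from executing the instruction of $u$ and has twice its clock. Let $\mathit{Init}(u)$ say that $u$ encodes the initial configuration and has a positive clock. Let $\mathit{Halt}(u)$ say that its instruction is the halting one. With $u_w=\ell(c_w)$ and $u'_w=\ell(c'_w)$, consider

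$$\exists\bar c\,\big(\mathit{In}(u)\wedge\mathit{Init}(u)\big)\;\wedge\;\forall\bar c\,\Big(\big(\mathit{In}(u)\wedge\neg\mathit{Halt}(u)\big)\Rightarrow\exists\bar c'\big(\mathit{In}(u')\wedge\mathit{Step}(u,u')\big)\Big).$$

This has a $\Pi_2$ prenex form. By Theorem 4.1(a), its quantifier-free part can be replaced by a $\Sigma_1$ likelihood formula. Since $u$ and $u'$ can take any values in $[0,1]$, Lemma 3.2 shows that the quantifiers range in effect over $\overline{\mathcal P}$.

If the machine halts at time $T$, take product measures encoding the configurations at times $t=0,\dots,T$, with clocks $2^{t-T}$. They form a model. If it does not halt, the closure of any model contains measures encoding all its successive configurations, with a positive clock that doubles forever. This is impossible, as clocks are at most 1. ∎

### A.5 PROOF OF THEOREM 6.1: UPPER BOUNDS

Let $k\ge2$, and add the free propositions to the first block. "Exponential" means 2 raised to a polynomial in the size of the formula. Let $f$ be the quantifier-free part. The set $\Lambda$ has exponential size. Both $F$ and its complement are unions of exponentially many solution sets of linear systems, one for each truth assignment to the inequalities of $f$.

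**Probability and possibility.** A model is a vector of exponential dimension. The refinement relation and the truth of $f$ define $T$-simple sets, with $T$ exponential. For *poss*, this is because restriction and expectation are linear once the order of the coordinates is fixed. By L1, an alternating machine can guess rational models of exponential length, block by block. This gives $\Sigma_k^{\mathrm{EXP}}$.

For *prob*, the last block can instead be decided by exponentially many linear programs. This gives $\Sigma_{k-1}^{\mathrm{EXP}}$.

The same saving is available for *poss* if $f$ uses only likelihoods $\ell(\varphi_1),\dots,\ell(\varphi_d)$. Given $\pi$ over $\Phi$ and $v\in[0,1]^d$, let

$$\pi_v(w')=\min\big(\{\pi(w'|_\Phi)\}\cup\{v_j:w'\models\varphi_j\}\big).$$

Any refinement with likelihoods $v$ is at most $\pi_v$. So if there is such a refinement, then $\pi_v$ is one. Whether it is depends only on how the $v_j$ are ordered relative to each other, to 0, and to the values of $\pi$. There are exponentially many such orders, and each can be tested against $F$ or its complement by linear programming.

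**Sets of measures, $k=2$.** Suppose $\mathcal P\models\forall\bar q\,f$. For each $\lambda\in\Lambda^+$, choose a minimizer of the expectation of $\delta_\lambda$ in $\overline{\mathcal P}$. Let $\mathcal P_0$ be the set of these measures. By Corollary 2.3, if a refinement of $\mathcal P_0$ falsified $f$, so would a refinement of $\mathcal P$. Hence $\mathcal P_0\models\forall\bar q\,f$.

By Proposition 2.2, a list of $|\Lambda^+|$ measures has a refinement falsifying $f$ iff one of exponentially many linear systems is solvable. Each system chooses a piece of the complement of $F$, and the $d$ entries of the list that serve as marginals of the $\nu^j$. The systems are linear jointly in the list and the unknowns. So the lists satisfying $\forall\bar q\,f$ form a $T$-simple set, with $T$ exponential. Guess a short rational list and check the systems. This gives NEXP.

**Belief, $k=2$.** By Proposition 2.4, $m\models\forall\bar q\,f$ iff $\tau(m)=(\tau_\lambda(m))_{\lambda\in\Lambda}$ belongs to

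$$Z=\{y\in\mathbb R^\Lambda:\text{every }v\text{ with }\lambda\cdot v\le y_\lambda\text{ for all }\lambda\in\Lambda\text{ lies in }F\}.$$

This set is $T$-simple, with $T$ exponential, and membership is decided by exponentially many linear programs.

Each $h_\lambda(S)$ is computable in exponential time. Indeed, an integer vector $z$ is the vector of minima of some set projecting onto $S$ iff the largest candidate, $\{w':w'|_\Phi\in S,\ \gamma(w')\ge z\}$, is such a set.

Since $\tau$ is linear, Carathéodory's theorem shows that $|\Lambda|+1$ focal sets suffice. Guess them, guess short rational masses using L1, and test membership in $Z$. This gives NEXP.

**Belief, $k\ge3$.** Models now have doubly exponential dimension. By L1, the first $k-2$ blocks can be guessed in doubly exponential time. Up to negation, it remains to decide $\exists\bar p\,\forall\bar q\,f$ in a given rational model. That is, we must decide whether it has a refinement $m'$ with $\tau(m')\in Z$.

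Consider all hyperplanes in $\mathbb R^\Lambda$ with integer coefficients of at most $T$ bits. Their number $H$ is doubly exponential, and $Z$ is a union of faces of their arrangement. There are $H^{O(|\Lambda|)}$ faces, which is still doubly exponential. They can be listed in doubly exponential time by adding one hyperplane at a time.

For each face, use linear programming to look for a refinement $m'$ with $\tau(m')$ in that face. If one is found, test whether $\tau(m')\in Z$. This gives $\Sigma_{k-2}^{\mathrm{2EXP}}$. ∎

### A.6 PROOF OF THEOREM 6.1: LOWER BOUNDS

Undecidability follows from Theorem 5.3, since $\Pi_2$ formulas are $\Sigma_3$ formulas. Three reductions give the remaining bounds for $k\ge2$.

Call $\varphi$ *null* if $\ell(\neg\varphi)=1$, or, in the *poss* case, if $\ell(\varphi)=0$. In each case the null events form a proper ideal, and changing an event by a null event preserves its likelihood.

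Let $\mathit{Pt}(\bar x)$ say that, for each $i$, either $x_i$ or $\neg x_i$ is null. Then $\bar x$ has a constant value outside a null event, and we call it a *point*. Quantifiers guarded by $\mathit{Pt}$ are ordinary Boolean quantifiers. Polynomial-time conditions on points can be expressed by adding points for the wires of a circuit, quantified either existentially or universally. By Lemma 2.1, a fresh tuple can be given any model, whatever has been chosen before. We write $1x$ for the string $x$ preceded by 1.

**A system of equations.** Let $L\in\Sigma_k^{\mathrm{EXP}}$. Membership in $L$ has the form

$$\exists y_1\forall y_2\cdots Q_ky_k\;\;C(y_1,\dots,y_k)=1,$$

where $C$ is a NAND circuit of exponential size whose wiring is computable in polynomial time. View the blocks as moves by players $1,\dots,k$.

Give player $k$ two more 0/1 unknowns $g,s_g$ for each gate. For a gate with inputs $x,y$, impose

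$$x+y+2g+s_g=3.$$

This can be satisfied by a choice of $s_g$ exactly when $g=\mathrm{NAND}(x,y)$. Add equations for constant wires, and an equation setting the output to 1 if $k$ is odd and to 0 if $k$ is even.

After padding, each player has unknowns numbered $1,\dots,N-1$, where $N=2^n$ and $n$ is polynomial. Let $R_i$ be the set of unknowns that player $i$ sets to 1. The equations are

$$\sum_i\sum_{z\in R_i}a(i,z,j)=b(j),\qquad 0\le j<N-1.\tag{3}$$

The coefficients are nonnegative integers, with $\sum_{i,z}a(i,z,j)\le5$ and $b(j)\le3$. Equation $j$ is computable from $j$ in polynomial time. The input is in $L$ iff $\exists R_1\forall R_2\cdots Q_kR_k\,G$. Here $G$ says that all the equations hold if $k$ is odd, and that some equation fails if $k$ is even.

**First reduction: for all four representations, satisfiability of $\Sigma_{k+1}$ likelihood formulas is $\Sigma_k^{\mathrm{EXP}}$-hard, for $k\ge1$.**

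Let a tuple $\bar r_i$ of $n+1$ propositions code the set of $z$ for which the event $\bar r_i=1z$ is not null. Every model codes a set, and every set is coded by some model.

To say that some equation fails, existentially quantify points for its number, its at most four unknowns, and the necessary wires, and test whether the unknowns belong to the coded sets. Thus $G$ is $\Pi_1$ for odd $k$ and $\Sigma_1$ for even $k$. The whole formula is $\Sigma_{k+1}$.

**Second reduction: for *poss*, satisfiability of $\Sigma_k$ formulas is $\Sigma_k^{\mathrm{EXP}}$-hard, for $k\ge2$.**

We combine (3) into one equation, as in the usual reduction to subset sum. Put

$$\omega(i,z)=\sum_{j<N-1}a(i,z,j)\,6^{\,j-N+1},\qquad\omega^*=\sum_{j<N-1}b(j)\,6^{\,j-N+1}.$$

There are no carries in base 6. So (3) holds iff $\sum_i\sum_{z\in R_i}\omega(i,z)=\omega^*$. The sum of all the $\omega(i,z)$ is less than 1. Define

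$$t(i,0)=1,\qquad t(i,z)=\sum_{y=z}^{N-1}\omega(i,y)\quad(1\le z\le N).$$

Then $t(i,\cdot)$ is nonincreasing and $t(i,N)=0$.

The first block stores these numbers. A tuple $\bar s$ can store any table of numbers in $[0,1]$, with $\ell(\bar s=1x)$ as the entry at address $x$. Require it to store numbers satisfying

$$A(i,z,0)=0,\qquad 6A(i,z,j+1)=A(i,z,j)+a(i,z,j),$$

so that $A(i,z,N-1)=\omega(i,z)$. Store $\omega^*$ in the same way. Also take $n$-tuples $\bar u_i$ and require $\ell(\bar u_i=z)=t(i,z)$, using the recurrence $t(i,z)=t(i,z+1)+\omega(i,z)$ for $1\le z<N$. Each requirement is a linear equation in at most three entries, with addresses and coefficients computable in polynomial time. So all of them are expressed by one satisfiable $\Pi_1$ formula $\mathit{Setup}$, which quantifies over points.

Player $i$ now moves by introducing a single proposition $q_i$. Let $U_i$ be the gamble whose binary digits are $\bar u_i$, and let $\beta_i$ be $q_i\wedge(\bar u_i\ne0)$. Define the terms

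$$\sigma_i=e(2U_i+\beta_i)-2e(U_i),\qquad\sigma_i'=e(2U_i+\neg\beta_i)-2e(U_i).$$

Let $\mathit{Legal}_i$ be $\sigma_i+\sigma_i'=1$.

Assume $\mathit{Setup}$. For $r$ in the interval $I_z=(t(i,z+1),t(i,z)]$, the maximum of $U_i$ on $\{\pi\ge r\}$ is $z$. Hence $I_z$ contributes to $\sigma_i$ the length of

$$\{r\in I_z:r\le\ell(\bar u_i=z\wedge\beta_i)\},$$

and to $\sigma_i'$ the corresponding length for $\neg\beta_i$. One of these two possibilities equals $t(i,z)$, so one of the two contributions is $|I_z|$.

The lengths $|I_z|$ sum to 1. Thus $\mathit{Legal}_i$ holds exactly when, for every $z$, the other contribution is 0. The interval $I_0$ contributes nothing to $\sigma_i$, and $|I_z|=\omega(i,z)$ for $z\ge1$. So every legal move gives

$$\sigma_i=\sum_{z\in R}\omega(i,z)\quad\text{for some }R\subseteq\{1,\dots,N-1\}.$$

Conversely, each $R$ is obtained by making $q_i$ true exactly when $U_i\in R$.

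The input is therefore in $L$ iff the formula

$$\mathit{Setup}\wedge\exists q_1\big(\mathit{Legal}_1\wedge\forall q_2(\mathit{Legal}_2\Rightarrow\cdots G')\big)$$

is satisfiable. Here $G'$ is $\sum_i\sigma_i=\omega^*$ for odd $k$, and its negation for even $k$. Since $k\ge2$, the quantifiers of $\mathit{Setup}$ can join the second block. The result is $\Sigma_k$.

**Third reduction: for *bel*, satisfiability of $\Sigma_{k+2}$ likelihood formulas is $\Sigma_k^{\mathrm{2EXP}}$-hard, for $k\ge1$.**

For a focal set $T$ and an $(n+1)$-tuple $\bar r$, let $T[\bar r]$ be the set of $x\in\{0,1\}^n$ such that $\bar r=1x$ somewhere in $T$. Then $\ell(\bar r\ne1x)$ is the total mass of the focal sets with $x\notin T[\bar r]$. Let $\bar r$ code the family

$$\mathcal R=\{T[\bar r]:T\text{ focal}\}.$$

Every nonempty family of subsets of $\{0,1\}^n$ can be coded, and refinement preserves the coded family.

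A tuple $\bar s$ codes a single set $S$ iff the $\Pi_1$ formula

$$\forall\bar x\,\big(\mathit{Pt}(\bar x)\Rightarrow(\ell(\bar s\ne1\bar x)=0\vee\ell(\bar s\ne1\bar x)=1)\big)$$

holds. In that case $x\in S$ iff $\ell(\bar s\ne1x)=0$, and $S\in\mathcal R$ is expressed by the $\Sigma_2$ formula

$$\exists q\,\Big(\ell(q)>0\wedge\forall\bar x\,\big(\mathit{Pt}(\bar x)\Rightarrow\ell(q\wedge\bar r\ne1\bar x)=\ell(q\wedge\bar s\ne1\bar x)\big)\Big).$$

Indeed, the universal part says that $T[\bar r]=S$ for every focal set $T$ on which $q$ is everywhere true.

The statement $S\notin\mathcal R$ is $\Sigma_1$. Existentially quantify $q$ and $\bar x$, and require $\ell(p)+\ell(\neg p)=1$ for each of these propositions $p$, so that they are constant on each focal set. Then require

$$\ell\big((q\wedge\bar r\ne1\bar x)\vee(\neg q\wedge\bar s\ne1\bar x)\big)=1,\qquad\ell\big((q\wedge\bar s\ne1\bar x)\vee(\neg q\wedge\bar r\ne1\bar x)\big)=0.$$

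This labels each focal set $T$ with an element on which $T[\bar r]$ and $S$ differ, with $q$ recording which of the two contains it.

Now let $L\in\Sigma_k^{\mathrm{2EXP}}$. For a polynomially bounded $n'$ and $K=2^{2^{n'}}$, an input is in $L$ iff, for $\exists y_1\forall y_2\cdots Q_ky_k\in\{0,1\}^K$, a fixed deterministic one-tape machine accepts. The machine starts with the input and the $y_i$ on parallel tracks, and uses fewer than $K$ steps and cells.

Put $n=n'+2$. A subset of $\{0,1\}^n$ is the binary representation of a quadruple of numbers below $K$; call it an *index*. Let bit $c$ of $y_i$ be 1 iff $(0,c,0,0)\in\mathcal R_i$. Let $\mathcal R_k$ also supply a computation table: for $b\ge1$, membership of $(t,c,b,0)$ gives bit $b$ of the description of cell $c$ at time $t$. Some indices are unused, so it is harmless that the families are nonempty.

Let $V$ say that the table is incorrect or has the wrong outcome, where the right outcome is acceptance for odd $k$ and rejection for even $k$. Correctness of a table is local. So $V$ is a polynomial-size disjunction of assertions that there exist a bounded number of indices with a given pattern of membership in the $\mathcal R_i$, subject to conditions of the following kinds:

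- a component equals, or differs from, a polynomially bounded constant or $K-1$;
- two components are equal;
- one component is the successor of another.

Each condition is $\Sigma_1$ or $\Pi_1$, using points for bit positions. For the successor condition $c'=c+1$, put $d_j=c_j\oplus c'_j$. Require $d_0=1$, $d_{j+1}=d_j\wedge c_j$ at every position but the last, and no carry out of the last position.

It follows that $V$ is expressed by a $\Sigma_2$ likelihood formula of polynomial size. The input is in $L$ iff $\exists\bar r_1\forall\bar r_2\cdots\exists\bar r_k\,\neg V$ holds for odd $k$, or $\exists\bar r_1\forall\bar r_2\cdots\forall\bar r_k\,V$ holds for even $k$. Both formulas are $\Sigma_{k+2}$. ∎
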